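# A mesh-independent accelerated projected SOR scheme for second order variational inequalities with generalized box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banz, Milicic and Schröder proved that a projected SOR sweep, followed by a minimization along arbitrary search directions, converges for symmetric positive definite variational inequalities with generalized box constraints. Their theorem gives no rate. We construct a single search direction for which the same scheme reduces the energy error in every iteration by a factor independent of the mesh size, with $O(n)$ operations per iteration for a sparse problem with $n$ unknowns. We assume that the matrix is uniformly equivalent to a discrete $H^1$-norm and that the constraints are one-sided nodal inequalities along a Lipschitz vector field. This covers coercive obstacle problems, and Signorini problems with smooth contact surface, on quasi-uniform meshes. Neither strict complementarity nor nested meshes are needed, and the space dimension is arbitrary. The direction comes from one V-cycle which restricts convex functions of one variable. An outer iteration extends the result to non-symmetric matrices whose skew part is uniformly bounded by the symmetric part.

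*Keywords:* variational inequalities, obstacle and Signorini problems, projected SOR, multilevel methods, optimal complexity

## 1. Introduction

Given a positive definite matrix $A\in\mathbb R^{n\times n}$ and $L\in\mathbb R^n$, we seek $x\in K$ with

$$(y-x)^\top Ax\ge (y-x)^\top L\qquad\text{for all } y\in K:=\{y\in\mathbb R^n\mid By\le g\},\tag{1}$$

where no column of $B\in\mathbb R^{m\times n}$ has more than one non-zero entry. Discrete obstacle and Signorini problems have such *generalized box constraints*. If $A$ is symmetric, then $x$ minimizes $E(y):=\frac12y^\top Ay-y^\top L$ over $K$, and (1) gives

$$\tfrac12\|y-x\|_A^2\le E(y)-E(x)\qquad\text{for all }y\in K.\tag{2}$$

For symmetric $A$, Banz, Milicic and Schröder [3] change the basis so that $K$ becomes a box. They then alternate a sweep of projected successive overrelaxation (PSOR) with an acceleration step, which minimizes $E$ over the feasible points of a low dimensional affine space. Their main result [3, Theorem 8] is that this scheme converges globally for all $\omega\in(0,2)$ and all linearly independent search directions. They suggest that the directions should contain the slowly damped error modes. With differences of iterates as directions, their best measured iteration counts grow like $n^{0.76}$ for an obstacle problem and like $n^{0.32}$ for a Signorini problem.

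Linear convergence of PSOR is known [10], also for a safeguarded extrapolation of it [14]. Park [12] shows that, for positive definite $A$, the energy contraction factor of the projected Gauss–Seidel method is at most that of the linear method. None of these rates is uniform in the mesh size. The classical remedy is monotone multigrid [11, 8], see [7] for a survey. The global bounds of Tai [15] and Badea [1, 2] for multilevel methods deteriorate like a power of the logarithm of the mesh size in two dimensions and like a power of the mesh size in three. Park [12] has recently established the sharp mesh dependence for multigrid with exact local problems, monotone multigrid and constraint decomposition. In particular, the loss in three dimensions is a property of these methods.

Other techniques give optimal or nearly optimal complexity in special cases. Schöberl's domain decomposition solver [13] has optimal complexity when the constraints are confined to the boundary. For bound constrained problems with a graph Laplacian, the randomized algorithm of Chen, Peng and Wang [5] needs linear work up to a polylogarithmic factor.

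We show that the scheme of [3], with one suitable search direction, satisfies

$$E(x^{(l+1)})-E(x)\le\varrho\,\big(E(x^{(l)})-E(x)\big)$$

for every feasible iterate and needs $O(n)$ operations per iteration (Theorem 4). The assumptions, (A1)–(A3) below, describe second order problems on quasi-uniform meshes with Lipschitz constraint directions. The factor $\varrho<1$ does not depend on the mesh size, the load, the gap or the set of constrained nodes, which may fill the whole domain. The direction is computed by one V-cycle. We know of no earlier V-cycle of linear cost for which a global mesh-independent contraction has been proved for obstacle problems in two or more dimensions.

The cycle does not require coarse corrections to be feasible. Each coarse node instead carries a convex function which bounds the cost of restoring feasibility on the finer levels. Without constraints and Dirichlet nodes it is the BPX preconditioner [4] on auxiliary grids in the sense of [16]. Eliminating variables through piecewise quadratic functions, and compressing these up to a rescaling of the argument, are ideas used in [5]. The main new step is to bound, uniformly in the number of levels, the loss caused by decoupling neighbouring coarse nodes.

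Section 2 states the assumptions and gives an $H^1$-stable transformation to box constraints. Section 3 contains the algorithm and the main theorem. Non-symmetric matrices are treated in Section 4, and the assumptions are verified for finite elements in Section 5. The analysis of the cycle is given in the appendices.

## 2. Stable Transformation to Box Constraints

Let $d,k\ge1$ and $J\ge0$ be integers, $h_j:=2^{-j}$ and $h:=h_J$. Let $\mathcal N\subset[0,1]^d$ be a finite set of nodes, with disjoint subsets $\mathcal N_D$ of Dirichlet nodes and $\mathcal N_C$ of constrained nodes. Every node outside $\mathcal N_D$ carries $k$ unknowns. We identify $v\in\mathbb R^n$ with $(v_p)_{p\in\mathcal N}$, where $v_p\in\mathbb R^k$ and $v_p=0$ on $\mathcal N_D$.

We use the auxiliary grids $\mathcal N_j:=h_j\mathbb Z^d\cap[0,1]^d$, $0\le j\le J$. For $p\in\mathcal N$ we fix a nearest point $p^\circ\in\mathcal N_J$. The closed ball with centre $\xi$ and radius $t$ is denoted by $\mathbb B(\xi,t)$. For $w\in\mathbb R^{\mathcal N}$ we define the discrete $H^1$-norm

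$$\|w\|_h^2:=\inf_{W\in H^1(\mathbb R^d)}\Big\{\|W\|_{H^1(\mathbb R^d)}^2+h^{-2}\sum_{p\in\mathcal N}\|W-w_p\|^2_{L^2(\mathbb B(p^\circ,h))}\Big\}.\tag{3}$$

For vector-valued $w$ the squared norms of the components are added. We assume that the following holds with a constant $c_*\ge1$.

* **(A1)** At most $c_*$ nodes share the same point $p^\circ$, and $h^{-d}\le c_*n$.
* **(A2)** $A$ has at most $c_*n$ non-zero entries, and $c_*^{-1}\|v\|_h^2\le v^\top Av\le c_*\|v\|_h^2$ for all $v\in\mathbb R^n$.
* **(A3)** $K=\{y\mid \nu_p^\top y_p\le g_p\text{ for }p\in\mathcal N_C\}$. Here $\nu_p=\nu(p)$ for a field $\nu:\mathbb R^d\to\mathbb R^k$ with Lipschitz constant at most $c_*$, $|\nu|\le1$ everywhere and $|\nu|=1$ on $\mathcal N_C$. The values $\nu_p$, $p\in\mathcal N$, are given.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$, $k$ and $c_*$. An *operation* is an arithmetic operation or a comparison of real numbers.

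The transformation in [3] selects a pivot in each row of $B$, and the pivot may jump between neighbouring nodes. For the search direction we use a variant with one redundant component which varies continuously. For $w=(w^0,\dots,w^k)$ with $w^i\in\mathbb R^{\mathcal N}$, and for $v\in\mathbb R^n$, let

$$(Tw)_p:=\nu_pw^0_p+(I-\nu_p\nu_p^\top)(w_p^1,\dots,w_p^k)^\top,\qquad (Sv)_p:=(\nu_p^\top v_p,\;v_p).$$

For $y\in K$ let $\hat K(y)$ be the box of all $w$ with $w^i_p\in I^i_p(y)$, where

$$I_p^i(y):=\begin{cases}\{0\},&p\in\mathcal N_D,\\ (-\infty,\,g_p-\nu_p^\top y_p],&p\in\mathcal N_C,\ i=0,\\ \mathbb R,&\text{otherwise.}\end{cases}\tag{4}$$

All these intervals contain $0$.

**Lemma 1.** *Assume (A1) and (A3), and let $y\in K$. Then $TSv=v$ for all $v\in\mathbb R^n$, and*

$$y+T\hat K(y)\subset K,\qquad S(K-y)\subset\hat K(y).$$

*Moreover, $\|Tw\|_h\lesssim\|w\|_h$ and $\|Sv\|_h\lesssim\|v\|_h$.*

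**Proof.** The identity follows from the definitions. For $p\in\mathcal N_C$ we have $|\nu_p|=1$ and hence $\nu_p^\top(Tw)_p=w_p^0$. Both maps preserve zero values on $\mathcal N_D$. This gives the inclusions.

Each component of $Tw$ and $Sv$ is a sum of at most $k+1$ terms $(\zeta(p)z_p)_p$, where $z$ is a component of the argument and $\zeta$ is bounded and Lipschitz. For $W\in H^1(\mathbb R^d)$ we have $\|\zeta W\|_{H^1}\lesssim\|W\|_{H^1}$ and

$$|\zeta W-\zeta(p)z_p|\lesssim|W-z_p|+h|W|\qquad\text{on }\mathbb B(p^\circ,h).$$

These balls have bounded overlap by (A1). Inserting $\zeta W$ into (3) gives the norm bounds. ■

## 3. Multilevel Accelerated PSOR Solver

We first describe the cycle for one scalar component. Its data are $r\in\mathbb R^{\mathcal N}$ and intervals $I_p$, each equal to $\{0\}$, to $\mathbb R$, or to $(-\infty,b]$ for some $b\ge0$.

We put $\mathcal N_{J+1}:=\mathcal N$ and regard the levels $\mathcal N_0,\dots,\mathcal N_{J+1}$ as disjoint index sets. For $q\in\mathcal N_j$, $j\le J$, let $\varphi_q$ be the multilinear hat function of the grid $h_j\mathbb Z^d$. For $p\in\mathcal N_j$ and $q\in\mathcal N_{j-1}$ we define

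$$\pi_{pq}:=\varphi_q(p)\quad(1\le j\le J),\qquad \pi_{pq}:=\begin{cases}1,&q=p^\circ,\\0,&\text{otherwise}\end{cases}\quad(j=J+1).$$

Thus $\sum_q\pi_{pq}=1$, and every non-zero weight is at least $2^{-d}$. For a family $(u_q)$ we write $\bar u_p:=\sum_q\pi_{pq}u_q$, with $\bar u_p:=0$ on $\mathcal N_0$. The parameters of the cycle are

$$\delta_j:=h_j^{d-2}\ \ (0\le j\le J),\qquad\delta_{J+1}:=\delta_J,\qquad\theta_j:=1-(J+3-j)^{-2}\ \ (1\le j\le J+1).$$

Note that

$$\prod_{j=1}^{J+1}\theta_j=\frac{J+3}{2(J+2)}\ge\frac12.\tag{5}$$

Let $\mathcal F$ be the set of piecewise quadratic $F\in C^1(\mathbb R)$ with finitely many pieces such that $F(0)\le0$ and $F''$ is non-negative and non-decreasing. This set is closed under non-negative linear combinations. A member is stored through $F(0)$, $F'(0)$ and the sorted jump points and values of $F''$. We use two operations.

The (Moreau) *envelope* of $F$ with parameter $\delta>0$ is

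$$G(t):=\min_{t'\in\mathbb R}\Big\{F(t')+\frac\delta2(t'-t)^2\Big\}.\tag{6}$$

The *rounding* $\tilde G$ of $G\in\mathcal F$ with $G''\le\delta$, with parameters $\delta$ and $\theta\in(0,1)$, is defined as follows. For $0<\kappa\le\delta$ let $[\kappa]$ be the smallest of the numbers $\delta,\delta\theta,\delta\theta^2,\dots$ which is at least $\kappa$, and let $[0]:=0$. Let $\chi$ be the continuous piecewise affine function with $\chi(0)=0$ whose slope is $G''/[G'']$ where $G''>0$, and $1$ elsewhere. Then $\chi$ is a bijection of $\mathbb R$, and we set

$$\tilde G(0):=G(0),\qquad\tilde G'(\chi(t)):=G'(t).$$

Neighbouring pieces with the same second derivative are merged.

**Lemma 2.** *Let $F\in\mathcal F$, or let $F(t)=-r_pt$ on $I_p$ and $F=+\infty$ elsewhere. Then its envelope $G$ belongs to $\mathcal F$ and $G''\le\delta$. Moreover, $\tilde G\in\mathcal F$, $\tilde G''\circ\chi=[G'']$, and*

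$$G(t)\le\tilde G(t)\le\theta\,G(t/\theta)\qquad\text{for all }t\in\mathbb R.\tag{7}$$

**Proof.** In both cases $G(0)\le F(0)\le0$. For $F\in\mathcal F$ the minimizer in (6) is determined by $t=t'+F'(t')/\delta$, an increasing piecewise affine bijection. Hence

$$G'(t)=F'(t'),\qquad G''(t)=\frac{\delta F''(t')}{\delta+F''(t')}.\tag{8}$$

In the second case

$$G(t)=-r_pt-\frac{r_p^2}{2\delta}+\frac\delta2\operatorname{dist}\Big(t+\frac{r_p}\delta,\,I_p\Big)^2,$$

so $G''$ is non-decreasing with values in $\{0,\delta\}$. This proves the claims on $G$.

The chain rule gives $\tilde G''\circ\chi=[G'']$, and therefore $\tilde G\in\mathcal F$. Since $\theta\le\chi'\le1$, the point $\chi^{-1}(t)$ lies between $t$ and $t/\theta$. Thus $G'(t)\le\tilde G'(t)\le G'(t/\theta)$ for $t\ge0$, and the reverse inequalities hold for $t\le0$. Integration from $0$ to $t$ gives

$$G(t)\le\tilde G(t)\le\theta G(t/\theta)+(1-\theta)G(0),$$

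and the last term is not positive. ■

By Lemma 2 the following algorithm is well defined.

---

**Algorithm 1** V-cycle for the data $(I_p,r_p)_{p\in\mathcal N}$.

1. For $p\in\mathcal N_{J+1}$ set $F_p(t)=-r_pt$ on $I_p$ and $F_p=+\infty$ elsewhere.
2. *Restriction.* For $j=J+1,\dots,1$:
   * for $p\in\mathcal N_j$ compute the envelope $G_p$ of $F_p$ and its rounding $\tilde G_p$, with parameters $\delta_j,\theta_j$;
   * for $q\in\mathcal N_{j-1}$ set $F_q=\sum_{p\in\mathcal N_j}\pi_{pq}\tilde G_p$.
3. For $p\in\mathcal N_0$ compute the envelope $G_p$ of $F_p$ with parameter $\delta_0$. Set $\Theta=\sum_{p\in\mathcal N_0}G_p(0)$.
4. *Prolongation.* For $j=0,\dots,J+1$ and $p\in\mathcal N_j$ set
$$u_p=\arg\min_t\Big\{F_p(t)+\frac{\delta_j}2(t-\bar u_p)^2\Big\}.$$
5. Return $u=(u_p)_{p\in\mathcal N}$ and $\Theta$.

---

**Theorem 3.** *Assume (A1). There are constants $c_1,c_2>0$, depending only on $d$ and $c_*$, such that the following holds for all data.*

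*(i) Algorithm 1 needs $\lesssim n$ operations.*

*(ii) $u_p\in I_p$ for all $p\in\mathcal N$, and $c_1\|u\|_h^2-r^\top u\le\Theta$.*

*(iii) For all $w\in\prod_pI_p$ and $0<\tau\le\frac14$,*

$$\Theta\le-\frac\tau2\,r^\top w+c_2\tau^2\|w\|_h^2.$$

**Proof.** Parts (i) and (ii) are Lemmas 8 and 9 in Appendix A. Part (iii) is proved in Appendix B. ■

We now insert the cycle into the scheme of [3]. A *PSOR sweep* is the usual projected SOR sweep in the basis of [3, Section 2], in which $K$ is a box. From a feasible point, each step of the sweep moves one coordinate by a multiple in $[0,\omega]$ of the unconstrained minimizing step and stays in the box. For $\omega\in(0,2)$ a sweep therefore maps $K$ into $K$ and does not increase $E$. We use no other property of it.

---

**Algorithm 2** Multilevel accelerated PSOR scheme.

For $l=0,1,\dots$:

1. Obtain $y$ from $x^{(l)}$ by a PSOR sweep, optionally followed by a backward sweep.
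2. Set $\hat r=T^\top(L-Ay)$.
3. For $i=0,\dots,k$ apply Algorithm 1 to $(I^i_p(y),\hat r^i_p)_p$ and call the result $(u^i,\Theta^i)$.
4. Set $u=(u^0,\dots,u^k)$, $\Theta=\sum_i\Theta^i$ and $s=Tu$.
5. Let $x^{(l+1)}$ minimize $E$ over $K\cap\{y+\alpha s\mid\alpha\in\mathbb R\}$.

---

Step 5 is the acceleration step (13) of [3] with one search direction.

**Theorem 4.** *Let $A$ be symmetric and let (A1)–(A3) hold. There is $\varrho\in(0,1)$, depending only on $d$, $k$ and $c_*$, such that for all $L$, $g$, $\omega\in(0,2)$ and $x^{(0)}\in K$ the iterates of Algorithm 2 are feasible and satisfy*

$$E(x^{(l+1)})-E(x)\le\varrho\,\big(E(x^{(l)})-E(x)\big),\qquad\|x^{(l)}-x\|_A^2\le2\varrho^{\,l}\big(E(x^{(0)})-E(x)\big)\tag{9}$$

*for all $l\ge0$. One iteration needs $\lesssim n$ operations, so the energy error is reduced by a factor $\varepsilon\in(0,\frac12]$ in $\lesssim n\log(1/\varepsilon)$ operations. In every iteration the computed number $\Theta$ satisfies*

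$$-\Theta\lesssim E(y)-E(x)\lesssim-\Theta.\tag{10}$$

**Proof.** Let $x^{(l)}\in K$. Then $y\in K$ and $\Delta:=E(y)-E(x)\le E(x^{(l)})-E(x)$.

By Lemma 1, $w:=S(x-y)$ belongs to $\hat K(y)$, and

$$\hat r^\top w=(L-Ay)^\top(x-y)=\Delta+\tfrac12\|x-y\|_A^2\ge\Delta.$$

Lemma 1, (A2) and (2) give $\|w\|_h^2\le c_3\Delta$ with $c_3\lesssim1$. We add Theorem 3(iii) over the components, with $\tau:=\min\{1/4,\,1/(4c_2c_3)\}$, and obtain

$$\Theta\le-\frac\tau2\Delta+c_2c_3\tau^2\Delta\le-\frac\tau4\Delta.\tag{11}$$

By Theorem 3(ii), $u\in\hat K(y)$. Lemma 1 and the convexity of $K$ give $y+\alpha s\in K$ for $0\le\alpha\le1$. By (A2) and Lemma 1 there is $\alpha_0\in(0,1]$, depending only on $d,k,c_*$, with $\frac{\alpha_0}2\|s\|_A^2\le c_1\|u\|_h^2$. Adding Theorem 3(ii) over the components yields

$$E(x^{(l+1)})-E(y)\le E(y+\alpha_0s)-E(y)=\alpha_0\Big(\frac{\alpha_0}2\|s\|_A^2-\hat r^\top u\Big)\le\alpha_0\Theta.\tag{12}$$

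Now (11), (12) and (2) give (9) with $\varrho=1-\alpha_0\tau/4$. The left-hand side of (12) is at least $-\Delta$. Together with (11) this proves (10).

All transformations act node by node, so the sweep and the matrix products need $\lesssim n$ operations. The feasible values of $\alpha$ form an interval, which is found in one pass through the constraints. Theorem 3(i) bounds the remaining work. ■

The proof shows that (9) persists if further directions, such as those of [3], are added in step 5. An infeasible initial guess becomes feasible after one sweep. Estimate (10) provides a stopping criterion which needs no reference solution.

## 4. Solver for Non-Symmetric Matrices

Let $A=H+Z$, with $H$ symmetric and $Z$ skew-symmetric, and suppose that

$$|v^\top Zw|\le\sqrt\beta\,\|v\|_H\|w\|_H\qquad\text{for all }v,w\in\mathbb R^n\tag{13}$$

with some $\beta\ge1$. We use an inexact form of the fixed point iteration of Lions and Stampacchia [9]. For $z\in K$ let

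$$E_z(y):=\tfrac12y^\top Hy-y^\top(L-Zz)+\tfrac\beta2\|y-z\|_H^2.$$

The function $E_z/(1+\beta)$ has the Hessian $H$, which satisfies (A2) with $2c_*$ if $A$ satisfies it with $c_*$. Let $\varrho$ be the corresponding factor from Theorem 4.

**Theorem 5.** *Let (A1)–(A3) and (13) hold, and let $i\in\mathbb N$ satisfy $4(1+\beta)(1+2\beta)\varrho^i\le1$. Given $z^{(0)}\in K$, let $z^{(l+1)}$ be the result of $i$ iterations of Algorithm 2 for $E_{z^{(l)}}/(1+\beta)$, started at $z^{(l)}$. With the solution $x$ of (1), put*

$$\Psi(y):=(y-x)^\top(Ax-L)+\frac{2\beta+1}4\|y-x\|_H^2,$$

*where both terms are non-negative on $K$. Then*

$$\Psi(z^{(l+1)})\le\Big(1-\frac1{4\beta+2}\Big)\Psi(z^{(l)}).$$

*For the smallest admissible $i$, one outer step needs $\lesssim n\log(1+\beta)$ operations.*

**Proof.** Write $z=z^{(l)}$ and $\phi(y):=(y-x)^\top(Ax-L)$. We expand $E_z$ around $x$ and use $(y-x)^\top Z(y-x)=0$. After adding a constant to $E_z$,

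$$E_z(y)=\phi(y)+\tfrac12\|y-x\|_H^2+(y-x)^\top Z(z-y)+\tfrac\beta2\|y-z\|_H^2.$$

By (13) and (1), $E_z\ge\phi\ge0$ on $K$. Moreover,

$$E_z(z)\le\Psi(z),\qquad E_z(x)=\tfrac\beta2\|z-x\|_H^2\le\tfrac{2\beta}{2\beta+1}\Psi(z).$$

Now let $y=z^{(l+1)}$. Theorem 4 gives $E_z(y)-\min_KE_z\le\varrho^i\Psi(z)$. Hence, for $0<t<1$,

$$E_z(y)-\varrho^i\Psi(z)\le E_z\big((1-t)y+tx\big)=(1-t)E_z(y)+tE_z(x)-t(1-t)\tfrac{1+\beta}2\|y-x\|_H^2.$$

We take $t=1/(2+2\beta)$, divide by $t$ and use $E_z(y)\ge\phi(y)$. This gives

$$\Psi(y)\le\Big(\frac{2\beta}{2\beta+1}+2(1+\beta)\varrho^i\Big)\Psi(z),$$

and the choice of $i$ yields the contraction. The cost follows from Theorem 4. ■

## 5. Model Problems

Let $\Omega\subset[0,1]^d$ be a Lipschitz domain with a conforming, shape regular and quasi-uniform mesh of linear or multilinear elements. We choose $J$ so that the element diameters are comparable to $h$, let $\mathcal N$ be the set of vertices, and identify $w\in\mathbb R^{\mathcal N}$ with its finite element function. The mesh need not arise from refinement.

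In this section constants may depend on $d$, the mesh regularity, the inradius of $\Omega$ and the norm of an extension operator $H^1(\Omega)\to H^1(\mathbb R^d)$. If $\Omega$ varies with $h$, as for approximations of a curved body, we require uniform bounds for these quantities and for the coercivity constant below. Then (A1) holds whenever $\mathcal N_D\subset\partial\Omega$ and $n\ge1$.

**Lemma 6.** *For all $w\in\mathbb R^{\mathcal N}$ there holds $\|w\|_h\lesssim\|w\|_{H^1(\Omega)}\lesssim\|w\|_h$.*

**Proof.** Let $\mathbb B_p:=\mathbb B(p,Ch)$, with $C$ so large that $\mathbb B_p$ contains all elements at $p$ and the balls $\mathbb B(q^\circ,h)$ of all their vertices $q$. These balls have bounded overlap. For $W\in H^1(\mathbb R^d)$ with mean $m_p$ on $\mathbb B_p$, Poincaré's inequality gives

$$\|W-m_p\|_{L^2(\mathbb B_p)}\lesssim h\|\nabla W\|_{L^2(\mathbb B_p)}.$$

First let $W$ be the extension of $w$. An inverse inequality on an element at $p$ gives $h^{d/2}|w_p-m_p|\lesssim\|W-m_p\|_{L^2(\mathbb B_p)}$. Hence $\|W-w_p\|_{L^2(\mathbb B(p^\circ,h))}\lesssim h\|\nabla W\|_{L^2(\mathbb B_p)}$, and the first estimate follows by summation.

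Now let $W$ be arbitrary. For each vertex $q$ of an element at $p$,

$$\begin{aligned}h^{d/2}|w_q-m_p|&\lesssim\|W-w_q\|_{L^2(\mathbb B(q^\circ,h))}+h\|\nabla W\|_{L^2(\mathbb B_p)},\\ h^{d/2}|w_q|&\lesssim\|W-w_q\|_{L^2(\mathbb B(q^\circ,h))}+\|W\|_{L^2(\mathbb B_p)}.\end{aligned}$$

The squared $H^1$-norm of $w$ on this element is $\lesssim\sum_q\big(h^{d-2}(w_q-m_p)^2+h^dw_q^2\big)$. We sum over the elements and take the infimum over $W$. ■

**Corollary 7.** *Let $\mathcal N_D\subset\partial\Omega$, and let $A$ be the stiffness matrix of a second order bilinear form which is uniformly bounded and coercive in $[H^1(\Omega)]^k$ on the discrete space. Then Theorem 4 (for a symmetric form) and Theorem 5 (in general) hold with constants independent of $h$ for*

*(a) the obstacle problem, where $k=1$ and $y_p\le g_p$ on an arbitrary set of free nodes;*

*(b) the Signorini problem, where $k=d$ and the constraint directions are the nodal values of a unit normal field on the contact surface with Lipschitz constant independent of $h$.*

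**Proof.** Lemma 6 gives (A2). Boundedness and coercivity give (13). In case (a), (A3) holds with $\nu=1$. In case (b) we extend the normal field to a Lipschitz field on $\mathbb R^d$ and compose it with the projection onto the unit ball. ■

These are the two problem types studied numerically in [3]. For linear elasticity, coercivity is Korn's inequality. We make no claim of uniformity for locally refined meshes, discontinuous normal fields, large coefficient contrast or nearly incompressible materials. The constants have not been optimized, and we report no computations.

## Appendix A. Cost and Stability of the V-Cycle

**Lemma 8.** *Under (A1), Algorithm 1 needs $\lesssim n$ operations.*

**Proof.** Let $i:=J+1-j$. We claim that for $p\in\mathcal N_j$ every non-zero value of $G_p''$ is at least $4^{-di}\delta_j$. For $i=0$ the only possible non-zero value is $\delta_{J+1}$.

Suppose that the claim holds on level $j\ge1$. Rounding does not decrease the values of the second derivative and keeps the value zero. Non-zero weights are at least $2^{-d}$, and $\delta_j\ge2^{1-d}\delta_{j-1}$. Hence for $q\in\mathcal N_{j-1}$ every non-zero value of $F_q''$ is at least $2\mu\delta_{j-1}$, where $\mu:=4^{-d(i+1)}$. By (8), every non-zero value of $G_q''$ is at least $2\mu\delta_{j-1}/(1+2\mu)\ge\mu\delta_{j-1}$. This proves the claim.

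Thus $\tilde G_p''$ takes only the value $0$ and values $\delta_j\theta_j^e$ in $[4^{-di}\delta_j,\delta_j]$. It is monotone, and $\ln(1/\theta_j)\ge(i+2)^{-2}$. Therefore $\tilde G_p$ has at most $2+d\,i(i+2)^2\ln4$ pieces.

Each $F_q$ is a sum of at most $\max\{3^d,c_*\}$ terms and is formed by merging sorted lists. Its envelope and the minimizer in step 4 are obtained by a bounded number of passes through its pieces, see (8). Rounding needs, in addition, a simultaneous pass through the sorted admissible values $\delta_j\theta_j^e$. The work per node of level $j$ is therefore $\lesssim(i+1)^3$. The total is

$$\lesssim|\mathcal N|+\sum_{j=0}^J(2^j+1)^d(J+2-j)^3\lesssim2^{dJ}\lesssim n.\qquad■$$

**Lemma 9.** *Assume (A1), and let $Q:=\sum_{j=0}^{J+1}\delta_j\sum_{p\in\mathcal N_j}(u_p-\bar u_p)^2$. Then $u_p\in I_p$ for $p\in\mathcal N$, and*

$$\tfrac12Q-r^\top u\le\Theta,\qquad\|u\|_h^2\lesssim Q.$$

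**Proof.** Feasibility holds because $F_p=+\infty$ outside $I_p$. Put $c_p:=u_p-\bar u_p$ and $e_j:=\big(\delta_j\sum_{p\in\mathcal N_j}c_p^2\big)^{1/2}$. For $j\ge1$, step 4, Jensen's inequality and (7) give

$$\sum_{p\in\mathcal N_j}F_p(u_p)+\tfrac12e_j^2=\sum_{p\in\mathcal N_j}G_p(\bar u_p)\le\sum_{p\in\mathcal N_j}\sum_{q}\pi_{pq}\tilde G_p(u_q)=\sum_{q\in\mathcal N_{j-1}}F_q(u_q).$$

For $j=0$ the left-hand side equals $\Theta$. Summation over $j$ proves the first estimate.

The second estimate is the usual strengthened Cauchy–Schwarz argument. For $j\le J$ let $U_j:=\sum_{p\in\mathcal N_j}c_p\varphi_p$, and let $U:=\sum_{j=0}^JU_j$. By induction, $U_0+\dots+U_j=\sum_{p\in\mathcal N_j}u_p\varphi_p$ on $[0,1]^d$. In particular, $u_p=U(p^\circ)+c_p$ for $p\in\mathcal N$.

Let $i\le j\le J$. On each cell of level $i$ the function $U_i$ is multilinear and hence harmonic. We integrate by parts on these cells. On their faces, scaling bounds the $L^2$-norm of the one-sided traces of $\nabla U_i$ by $Ch_i^{-1/2}e_i$. The faces lie in the union of the faces of level $j$, so the $L^2$-norm of $U_j$ on them is at most $Ch_j^{1/2}e_j$. Thus

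$$\Big|\int_{\mathbb R^d}\nabla U_i\cdot\nabla U_j\Big|\lesssim2^{-(j-i)/2}e_ie_j.$$

Since also $\|U_j\|_{L^2}\lesssim h_je_j$, we obtain $\|U\|_{H^1(\mathbb R^d)}^2\lesssim Q$.

Finally, $U$ is piecewise multilinear on the grid $h\mathbb Z^d$, so that

$$h^{-2}\|U-u_p\|^2_{L^2(\mathbb B(p^\circ,h))}\lesssim\|\nabla U\|^2_{L^2(p^\circ+[-h,h]^d)}+h^{d-2}c_p^2\qquad(p\in\mathcal N).$$

We sum over $p$, use (A1), and take $W=U$ in (3). ■

## Appendix B. Proof of Theorem 3(iii)

A direct estimate of the loss in Jensen's inequality would cost a multiple of $\|w\|_h^2$ on every level. To avoid this, we attach an interval to each node and compare the values of $F_p$ at its end points. The intervals are chosen so that there is no loss where the comparison function is non-negative and affine. What remains is controlled by the following case of Dorronsoro's theorem [6], whose short proof we include.

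**Lemma 10.** *Let $W\in H^1(\mathbb R^d)$ and $R:=5\sqrt d+2$. For $p\in\mathcal N_j$, $1\le j\le J$, let*

$$\varepsilon_p:=h_j^{-d/2}\min_{\ell\text{ affine}}\|W-\ell\|_{L^2(\mathbb B(p,Rh_j))}.$$

*Then $\sum_{j=1}^J\delta_j\sum_{p\in\mathcal N_j}\varepsilon_p^2\lesssim\|\nabla W\|_{L^2}^2$.*

**Proof.** For fixed $j$ write $W=W_1+W_2$, where $W_1$ contains the Fourier modes with $|\xi|\le1/h_j$. The Bramble–Hilbert lemma for $W_1$, the bounded overlap of the balls and Plancherel's theorem give

$$\delta_j\sum_{p\in\mathcal N_j}\varepsilon_p^2\lesssim h_j^2\|D^2W_1\|_{L^2}^2+h_j^{-2}\|W_2\|_{L^2}^2\lesssim\int\min\{(h_j|\xi|)^2,(h_j|\xi|)^{-2}\}\,|\xi|^2|\widehat W(\xi)|^2\,d\xi.$$

The sum of the minima over $j$ is at most $8/3$. ■

Suppose that a centre $z_p\in\mathbb R$ and a radius $a_p\ge0$ are given for every node of every level. We put $b_p:=a_p$ on $\mathcal N_0$ and

$$b_p:=\max\Big\{a_p,\ \max_{q:\,\pi_{pq}>0}\big(a_q+|z_q-\bar z_p|\big)\Big\}$$

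on the other levels. The *defect* of the family is

$$D:=\sum_{j=0}^{J+1}D_j,\qquad D_j:=\delta_j\sum_{p\in\mathcal N_j}\big((z_p-\bar z_p)^2+(b_p-a_p)^2\big).$$

We say that the family *ends in* $w\in\mathbb R^{\mathcal N}$ if $z_p=w_p$ and $a_p=|w_p|$ on $\mathcal N_{J+1}$.

**Lemma 11.** *If $w\ge0$ or $w\le0$, then there is a family which ends in $w$ and has defect $D\lesssim\|w\|_h^2$.*

**Proof.** Changing the sign of all centres does not change $D$, so we may assume $w\ge0$. Choose $W$ for which the expression in (3) is at most $2\|w\|_h^2$. Replacing $W$ by its positive part does not increase this expression, so we may assume $W\ge0$.

Let $W_j(\xi)$ be the mean of $W$ over $\mathbb B(\xi,h_j)$. For $p\in\mathcal N_j$, $j\le J$, we define

$$z_p:=W_j(p),\qquad a_p:=\min\{W_j(\xi)\mid\xi\in\mathbb B(p,2\sqrt d\,h_j)\}.$$

Then $0\le a_p\le z_p$. On $\mathcal N_{J+1}$ we put $z_p=a_p=w_p$.

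*Level $0$.* Here $D_0=\sum_{p\in\mathcal N_0}z_p^2\lesssim\|W\|_{L^2}^2$.

*Levels $1\le j\le J$.* Let $p\in\mathcal N_j$, and let $\ell$ attain the minimum in the definition of $\varepsilon_p$. Averaging over balls reproduces affine functions. Hence there is $\varepsilon\lesssim\varepsilon_p$ with

$$|W_j-\ell|\le\varepsilon\quad\text{and}\quad|W_{j-1}-\ell|\le\varepsilon\qquad\text{on }\mathbb B(p,5\sqrt d\,h_j).$$

If $\pi_{pq}>0$, then $|p-q|\le\sqrt d\,h_j$. The ball in the definition of $a_q$ has radius $4\sqrt d\,h_j$ and so lies in $\mathbb B(p,5\sqrt d\,h_j)$. Multilinear interpolation reproduces $\ell$, which gives $|\bar z_p-\ell(p)|\le\varepsilon$ and $|z_p-\bar z_p|\le2\varepsilon$. With $\gamma:=\sqrt d\,h_j|\nabla\ell|$ we obtain

$$a_p\ge\ell(p)-2\gamma-\varepsilon,\qquad a_q\le\ell(q)-4\gamma+\varepsilon\le\ell(p)-3\gamma+\varepsilon,\qquad|z_q-\bar z_p|\le\gamma+2\varepsilon.$$

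The terms with $\gamma$ cancel, and $a_q+|z_q-\bar z_p|\le a_p+4\varepsilon$. Thus $0\le b_p-a_p\le4\varepsilon$. Lemma 10 now gives $\sum_{j=1}^JD_j\lesssim\|\nabla W\|_{L^2}^2$.

*Level $J+1$.* Here $\bar z_p=z_{p^\circ}$ and $b_p=\max\{w_p,a_{p^\circ}\}$. Since $a_{p^\circ}\le z_{p^\circ}$, we have $0\le b_p-a_p\le|z_{p^\circ}-w_p|$. Consequently,

$$D_{J+1}\le2h^{d-2}\sum_{p\in\mathcal N}(z_{p^\circ}-w_p)^2\lesssim h^{-2}\sum_{p\in\mathcal N}\|W-w_p\|^2_{L^2(\mathbb B(p^\circ,h))}.$$

Adding the three estimates proves the lemma. ■

**Lemma 12.** *Let a family with defect $D$ end in $w\in\prod_pI_p$, and let $0<\tau\le\frac14$. Then $\Theta\le-\tau r^\top w+\tau^2D$.*

**Proof.** We write $F\langle z,a\rangle:=\frac12\big(F(z+a)+F(z-a)\big)$. Let $\tau_0:=\tau$ and $\tau_j:=\tau_{j-1}/\theta_j$. By (5), $\tau_j\le2\tau\le\frac12$ for all $j$. Define

$$\Phi_j:=\tau_j^{-1}\sum_{p\in\mathcal N_j}F_p\langle\tau_jz_p,\tau_ja_p\rangle.$$

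On level $J+1$ the function $F_p$ is evaluated at $0$ and at $2\tau_{J+1}w_p$. Both points lie in $I_p$, so

$$\Phi_{J+1}=-r^\top w.\tag{B.1}$$

For $p\in\mathcal N_j$ we use (6) with $t=\tau_j(\bar z_p\pm b_p)$ and the competitor $t'=\tau_j(z_p\pm a_p)$. When the two inequalities are averaged, the mixed terms cancel. Summation over $p$ gives

$$\tau_j^{-1}\sum_{p\in\mathcal N_j}G_p\langle\tau_j\bar z_p,\tau_jb_p\rangle\le\Phi_j+\frac{\tau_j}2D_j\le\Phi_j+\tau D_j.\tag{B.2}$$

Let $j\ge1$ and $p\in\mathcal N_j$. By the definition of $b_p$, all points $\tau_j(z_q\pm a_q)$ with $\pi_{pq}>0$ lie in the interval with end points $\tau_j(\bar z_p\pm b_p)$. Their mean with the weights $\pi_{pq}/2$ is the midpoint $\tau_j\bar z_p$. The convex function $G_p$ lies below its chord on this interval, and therefore

$$\sum_q\pi_{pq}G_p\langle\tau_jz_q,\tau_ja_q\rangle\le G_p\langle\tau_j\bar z_p,\tau_jb_p\rangle.\tag{B.3}$$

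The upper bound in (7) reads $\tau_{j-1}^{-1}\tilde G_p(\tau_{j-1}t)\le\tau_j^{-1}G_p(\tau_jt)$. With the definition of $F_q$, (B.3) and (B.2), it yields

$$\Phi_{j-1}\le\tau_j^{-1}\sum_{p\in\mathcal N_j}\sum_q\pi_{pq}G_p\langle\tau_jz_q,\tau_ja_q\rangle\le\Phi_j+\tau D_j.\tag{B.4}$$

On level $0$ we have $\bar z_p=0$, and $G_p(0)\le G_p\langle0,\tau b_p\rangle$ by convexity. So (B.2) gives $\Theta/\tau\le\Phi_0+\tau D_0$. Adding (B.4) for $j=1,\dots,J+1$ and inserting (B.1) proves the lemma. ■

**Proof of Theorem 3(iii).** Let $w\in\prod_pI_p$. Every $I_p$ contains $0$, so $w^+:=\max\{w,0\}$ and $w^-:=\min\{w,0\}$ also belong to $\prod_pI_p$. Truncating $W$ in (3) in the same way shows that $\|w^\pm\|_h\le\|w\|_h$. Lemmas 11 and 12 give

$$\Theta\le-\tau r^\top w^\pm+c_2\tau^2\|w\|_h^2$$

for both signs. Since $w=w^++w^-$, the mean of these two inequalities is the assertion. ■
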